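# The Exact Range of the Strong Wolfe Parameter for Descent and Global Convergence of the MMSIS Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MMSIS conjugate gradient method was shown by its authors to have sufficient descent and global convergence under the strong Wolfe line search with $\sigma<1/8$. A later general criterion covers $\sigma<1/4$. We determine the exact range. Its end point $\sigma^*$ is given by a minimax formula, and $0.645<\sigma^*<0.646$. For $\sigma<\sigma^*$, sufficient descent holds with constant $1-\sigma/\sigma^*$. For $\sigma\le\sigma^*$, the method converges globally, with $O(\epsilon^{-2})$ iteration complexity, if the objective is bounded below and its gradient is Lipschitz on the initial level set. For every $\sigma\in(\sigma^*,1)$, there are a smooth strongly convex function of two variables and strong Wolfe steps for which the method produces an ascent direction.**

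***Index Terms*—Conjugate gradient method, MMSIS coefficient, sufficient descent condition, global convergence, strong Wolfe line search, sharp threshold.**

## I. Introduction

Conjugate gradient methods store only a few vectors, which makes them a common choice for large problems in science and engineering. They address the problem

$$\min_{\mathbf x\in\mathbb R^n}f(\mathbf x),\tag{1}$$

with $f$ continuously differentiable, through the iteration

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\tag{2}$$

$$\mathbf d_0=-\mathbf g_0,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}\quad(k\ge1),\tag{3}$$

where $\mathbf g_k=\nabla f(\mathbf x_k)$. The step length $\alpha_k>0$ comes either from the exact line search

$$f(\mathbf x_{k+1})=\min_{\alpha\ge0}f(\mathbf x_k+\alpha\mathbf d_k),\tag{4}$$

or from the strong Wolfe line search with parameters $0<\delta<\sigma<1$:

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)+\delta\alpha_k\mathbf g_k^T\mathbf d_k,\tag{5}$$

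$$|\mathbf g_{k+1}^T\mathbf d_k|\le-\sigma\mathbf g_k^T\mathbf d_k.\tag{6}$$

Three known coefficients are those of Fletcher and Reeves [1], Zhang [2], and Rivaie et al. [3]:

$$\beta_k^{FR}=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2},\quad
\beta_k^{NPRP}=\frac{\|\mathbf g_k\|^2-\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}|\mathbf g_k^T\mathbf g_{k-1}|}{\|\mathbf g_{k-1}\|^2},\quad
\beta_k^{RMIL}=\frac{\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf d_{k-1}\|^2}.$$

Building on the last two, Malik, Mamat, Abas, Sulaiman and Sukono [4] introduced

$$\beta_k^{MMSIS}=\frac{\max\left\{0,\ \|\mathbf g_k\|^2-\left(\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}+1\right)|\mathbf g_k^T\mathbf g_{k-1}|\right\}}{\|\mathbf d_{k-1}\|^2}.\tag{7}$$

For $\sigma<1/8$, their main result gives the sufficient descent condition

$$\mathbf g_k^T\mathbf d_k\le-c\|\mathbf g_k\|^2\quad\text{for some }c>0\text{ and all }k.\tag{8}$$

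With a bounded level set and a Lipschitz gradient, it also gives global convergence in the sense that

$$\liminf_{k\to\infty}\|\mathbf g_k\|=0.\tag{9}$$

The permitted range of $\sigma$ determines how accurate the line search must be. Al-Baali [5] treated the FR method for $\sigma<1/2$. Dai and Yuan [6] included $\sigma=1/2$ and showed that descent can fail beyond it. The NPRP method was analyzed in [2] for $\sigma<1/2$.

For coefficients with denominator $\|\mathbf d_{k-1}\|^2$, Yousif [7] treated the RMIL+ method for $\sigma<1/4$. Yousif et al. [8] extended this to $|\beta_k|\le\mu\|\mathbf g_k\|^2/\|\mathbf d_{k-1}\|^2$ with $\mu\ge1$ and $\sigma<1/(4\mu)$. Their criterion applies to (7) with $\mu=1$, and it gives the widest range known to us for the unmodified MMSIS method. Other recent work secures descent by changing the direction, for example with a third term [9] or a safeguard [10].

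In this paper we keep the method unchanged and identify a constant $\sigma^*\in(0.645,0.646)$ with the following properties.

- If $\sigma<\sigma^*$, then (8) holds with $c=1-\sigma/\sigma^*$.
- If $\sigma=\sigma^*$, all directions are descent directions, but for $n\ge2$ no single $c>0$ serves all objectives and all strong Wolfe steps.
- In both cases, (9) holds with an explicit rate if $f$ is bounded below and $\nabla f$ is Lipschitz on the level set. The level set need not be bounded.
- If $\sigma>\sigma^*$ and $n\ge2$, suitable strong Wolfe steps make the method break down on a strongly convex function.

Several of our tools are classical. Tracking $\mathbf g_k^T\mathbf d_k/\|\mathbf g_k\|^2$ goes back to [5], pairing consecutive iterations is used in [6], and bounding $\|\mathbf g_k\|/\|\mathbf d_k\|$ follows [7] and [4]. We also use Zoutendijk's estimate of the decrease [11] and the standard convex interpolation inequalities (see [12]). The new step is a comparison argument which reduces every loss of descent to a planar one with orthogonal consecutive gradients.

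Section II defines $\sigma^*$. Section III contains the convergence and sharpness theorems. Section IV gives a numerical example, and Section V concludes.

## II. A New Threshold for the Strong Wolfe Parameter

Our positive results hold whenever

$$0\le\beta_k\le\beta_k^{MMSIS},\tag{10}$$

so they also allow restarts and truncations. The MMSIS method is the case $\beta_k=\beta_k^{MMSIS}$.

**Algorithm 1.**

**Step 1.** *Select $\mathbf x_0$ and the line search parameters, and put $k=0$.*

**Step 2.** *Stop if $\mathbf g_k=\mathbf 0$.*

**Step 3.** *Form $\mathbf d_k$ by (3), with $\beta_k$ satisfying (10) if $k\ge1$.*

**Step 4.** *Take any $\alpha_k>0$ satisfying (4), or (5) and (6), according to the chosen line search.*

**Step 5.** *Update by (2), increase $k$ by one, and return to Step 2.*

For $u\ge0$ and $v,w>0$, define

$$H(u,v,w)=\frac{1+v^2}{1+uv}\cdot\frac{vw}{1+vw},\qquad H(u,v,\infty)=\frac{1+v^2}{1+uv}.\tag{11}$$

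A *chain* is a finite sequence $z=(z_1,\dots,z_N)$ of positive numbers, $N\ge1$, with the conventions $z_{-1}=z_0=0$ and $z_{N+1}=\infty$. Its *values* are $H_k=H(z_{k-1},z_k,z_{k+1})$ for $1\le k\le N$, and its *cost* is its largest value. The threshold is

$$\sigma^*=\inf_{N\ge1}\ \inf_{z_1,\dots,z_N>0}\ \max_{1\le k\le N}H(z_{k-1},z_k,z_{k+1}).\tag{12}$$

**Lemma 1.** *We have $\sigma^*<0.646$, and every chain has cost strictly greater than $\sigma^*$.*

*Proof:* The chain in Table II has cost below $0.646$, by substitution in (11).

Now take a chain of cost $s$, and note that $H$ is strictly decreasing in its first argument. Insert a small positive entry at the front. The new first value is below $s$, and all other values are at most $s$.

Suppose that the current chain has $H_1,\dots,H_{k-1}<s$ for some $k\ge2$. A slight increase of $z_{k-1}$ preserves these inequalities, strictly decreases $H_k$, and leaves the later values unchanged. After finitely many such changes the cost is below $s$. Hence $s>\sigma^*$. ■

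The next lemma shows that chains describe planar runs in which the gradient turns through a right angle at each step.

**Lemma 2.** *Given a chain and a number $h>0$, put $h_0=0$, $h_k=H_k$ for $1\le k<N$, and $h_N=h$. Let $\mathbf e_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2)^T$ and $\mathbf g_k=G_k\mathbf e_k$, where*

$$G_0=1,\qquad G_1=z_1,\qquad G_{k+1}=h_kG_k/z_k\quad(1\le k\le N).$$

*Then the directions given by (3) and (7) satisfy, for $0\le k\le N$,*

$$\mathbf d_k=\frac{G_k(-\mathbf e_k+z_k\mathbf e_{k+1})}{1+z_{k-1}z_k},\qquad \mathbf g_{k+1}^T\mathbf d_k=-h_k\mathbf g_k^T\mathbf d_k.\tag{13}$$

*Moreover,*

$$-\frac{\mathbf g_N^T\mathbf d_N}{\|\mathbf d_N\|^2}=\frac1{H_N},\qquad \frac{\mathbf g_{N+1}^T\mathbf d_{N+1}}{\|\mathbf g_{N+1}\|^2}=\frac h{H_N}-1.\tag{14}$$

*Proof:* The formula for $\mathbf d_0$ is clear. Assume the formula for $\mathbf d_k$. Since $\mathbf g_{k+1}\perp\mathbf g_k$, we have $\beta_{k+1}=G_{k+1}^2/\|\mathbf d_k\|^2$. Using $\mathbf e_{k+2}=-\mathbf e_k$, we get

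$$\mathbf d_{k+1}=G_{k+1}\big(-(1-b_kz_k)\mathbf e_{k+1}+b_k\mathbf e_{k+2}\big),\qquad b_k=\frac{G_{k+1}}{G_k}\cdot\frac{1+z_{k-1}z_k}{1+z_k^2}.$$

For $k<N$, the definitions give $b_k=z_{k+1}/(1+z_kz_{k+1})$, which completes the induction. For $k=N$, they give $b_Nz_N=h/H_N$. The other identities follow by taking inner products. ■

## III. Convergence Analysis

For $\mathbf g_k\ne\mathbf 0$, put $c_k=-\mathbf g_k^T\mathbf d_k/\|\mathbf g_k\|^2$. When $c_k>0$, let $\theta_k\in[0,\pi/2)$ be the angle between $\mathbf d_k$ and $-\mathbf g_k$, and put

$$m_k=\tan\theta_k,\qquad t_k=-\frac{\mathbf g_k^T\mathbf d_k}{\|\mathbf d_k\|^2},\qquad P_k=\frac1{c_k}-1,\qquad \zeta_k=\|\mathbf g_k\|\cos\theta_k.$$

The component of $\mathbf d_k$ orthogonal to $\mathbf g_k$ has length $c_km_k\|\mathbf g_k\|$. Since $c_kt_k=\cos^2\theta_k$,

$$1+P_k=t_k(1+m_k^2).\tag{15}$$

The following lemma contains all that we use about the coefficient.

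**Lemma 3.** *Assume (3), (10), $c_k>0$ and $\mathbf g_{k+1}\ne\mathbf 0$. Then $\omega=\beta_{k+1}\|\mathbf d_k\|^2/\|\mathbf g_{k+1}\|^2$ lies in $[0,1]$, and*

$$1-c_{k+1}=\omega\,\frac{\mathbf g_{k+1}^T\mathbf d_k}{\|\mathbf d_k\|^2}.\tag{16}$$

*If $\omega>0$, then*

$$\omega\le1-\gamma\left(1+\frac{\|\mathbf g_k\|}{\|\mathbf g_{k+1}\|}\right),\qquad\text{where }\gamma=\frac{|\mathbf g_{k+1}^T\mathbf g_k|}{\|\mathbf g_{k+1}\|\|\mathbf g_k\|}.\tag{17}$$

*If $c_{k+1}>0$, then*

$$\frac1{\zeta_{k+1}^2}\le\frac1{\|\mathbf g_{k+1}\|^2}+\frac1{c_{k+1}^2\|\mathbf d_k\|^2}.\tag{18}$$

*Proof:* The bounds on $\omega$ restate (7) and (10). Multiplying (3) by $\mathbf g_{k+1}^T$ gives (16). Taking components orthogonal to $\mathbf g_{k+1}$ in (3) gives

$$c_{k+1}m_{k+1}\|\mathbf g_{k+1}\|\le\beta_{k+1}\|\mathbf d_k\|\le\|\mathbf g_{k+1}\|^2/\|\mathbf d_k\|.$$

Substituting this in $\zeta_{k+1}^{-2}=(1+m_{k+1}^2)/\|\mathbf g_{k+1}\|^2$ gives (18). ■

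The bound $\omega\le1$ alone cannot give descent beyond $\sigma=1/4$. Indeed, if $n=1$, $\omega=1$ and $\mathbf g_{k+1}^T\mathbf d_k=-\sigma\mathbf g_k^T\mathbf d_k$, then $c_{k+1}=1-\sigma/c_k$. For $\sigma>1/4$ this recursion reaches a nonpositive value. Our gain comes from (17).

The convergence statements need two assumptions.

**Assumption 1.** *The number $f_*=\inf f$ is finite.*

**Assumption 2.** *The gradient is Lipschitz with constant $L>0$ on $\Omega=\{\mathbf x:f(\mathbf x)\le f(\mathbf x_0)\}$.*

We write $\Delta_k=f(\mathbf x_k)-f_*$. In convergence statements we suppose that the algorithm does not stop at a stationary point.

**Lemma 4.** *Let Assumption 1 hold. Suppose that $\Delta_k$ is nonincreasing and that, for some $C>0$ and all $k$,*

$$\Delta_k-\Delta_{k+2}\ge C\min\{\|\mathbf g_k\|^2,\|\mathbf g_{k+1}\|^2\}.\tag{19}$$

*Then (9) holds, and*

$$\min_{0\le k<2N}\|\mathbf g_k\|^2\le\frac{\Delta_0}{CN}\qquad(N\ge1).\tag{20}$$

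*If also $\|\nabla f\|^2\ge2\mu(f-f_*)$ on $\Omega$ for some $\mu>0$, as holds for strongly convex $f$, then $\Delta_{2N}\le(1+2\mu C)^{-N}\Delta_0$.*

*Proof:* Summing (19) over even $k$ gives (9) and (20). Under the last hypothesis, the right side of (19) is at least $2\mu C\Delta_{k+2}$. ■

### A. Convergence Analysis under the Exact Line Search

This case is elementary. We include it because the proof of [4, Theorem 2] drops a nonnegative term from an upper bound.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let Algorithm 1 use (4), the minima being attained. Then (8) holds with $c=1$, and the conclusions of Lemma 4 hold with $C=1/(4L)$.*

*Proof:* Since $\mathbf g_{k+1}^T\mathbf d_k=0$, (16) gives $c_k=1$ for all $k$. Hence $\|\mathbf d_k\|\ge\|\mathbf g_k\|$, and (18) yields $\zeta_{k+1}^2\ge\frac12\min\{\|\mathbf g_k\|^2,\|\mathbf g_{k+1}\|^2\}$.

Let $\varphi(\alpha)=f(\mathbf x_k+\alpha\mathbf d_k)$. Up to the first zero of $\varphi'$, the ray stays in $\Omega$, so $\varphi'(\alpha)\le\varphi'(0)+L\alpha\|\mathbf d_k\|^2$ there. That zero is therefore at least $\hat\alpha=-\varphi'(0)/(L\|\mathbf d_k\|^2)$. Integration over $[0,\hat\alpha]$ gives $\Delta_k-\Delta_{k+1}\ge\zeta_k^2/(2L)$. Applied at index $k+1$, this proves (19). ■

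### B. Convergence Analysis under the Strong Wolfe Line Search

We call a finite sequence of vector pairs $(\mathbf g_k,\mathbf d_k)_{k=0}^N$ *$\sigma$-admissible* if it satisfies (3) and (10), if $\mathbf g_k^T\mathbf d_k<0$ for $k\le N$, and if

$$\mathbf g_{k+1}^T\mathbf d_k\le-\sigma\mathbf g_k^T\mathbf d_k\qquad(k<N).\tag{21}$$

This definition involves no objective function. Admissibility is preserved when $\sigma$ increases.

For $P,q>0$, we say that the index $k$ *dominates* $(P,q)$ if

$$P_k\ge P\quad\text{and}\quad P_k\ge qm_k.$$

Pairs are compared componentwise. An index that dominates a pair dominates all smaller pairs. The index $0$ dominates no pair, since $P_0=0$.

In Lemmas 5–9 we assume $0.645\le\sigma\le0.646$, we consider $\sigma$-admissible sequences, and we write $K=1/\sigma$. The first two of these lemmas carry domination one iteration backward.

**Lemma 5.** *Let $k+1$ dominate $(P,q)$, and put $A=KP/(1+P)$. Then $t_k\ge A$. If $m_k<q$, then moreover*

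$$t_k\left[1-(q-m_k)\frac{1+Kq}{1+q^2}\right]\ge A.\tag{22}$$

*Proof:* We have $1-c_{k+1}\ge P/(1+P)>0$. By (16) and (21), it follows that $\omega>0$, $\mathbf g_{k+1}^T\mathbf d_k>0$ and $A\le\omega t_k\le t_k$.

Let $\psi\in[0,\pi/2)$ be the angle between $\mathbf g_{k+1}$ and $\mathbf d_k$, and let $\phi=\arctan q$. Resolving $\beta_{k+1}\mathbf d_k=\mathbf d_{k+1}+\mathbf g_{k+1}$ along and orthogonally to $\mathbf g_{k+1}$ gives

$$\tan\psi=\frac{c_{k+1}m_{k+1}}{1-c_{k+1}}=\frac{m_{k+1}}{P_{k+1}}\le\frac1q.$$

Thus $\psi\le\pi/2-\phi$, and (21) gives $\|\mathbf g_{k+1}\|\sin\phi\le\sigma\|\mathbf g_k\|\cos\theta_k$.

Now let $m_k<q$, so that $\theta_k<\phi$. By the triangle inequality for angles, the angle between $\mathbf g_{k+1}$ and $-\mathbf g_k$ is at most $\pi/2-(\phi-\theta_k)$. Hence

$$\gamma\ge\sin(\phi-\theta_k)=(q-m_k)\cos\phi\cos\theta_k.$$

By (17) and $\cos\theta_k\ge\cos\phi$,

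$$1-\omega\ge(q-m_k)\cos\phi\,(\cos\theta_k+K\sin\phi)\ge(q-m_k)\frac{1+Kq}{1+q^2}.$$

Together with $A\le\omega t_k$, this proves (22). ■

With $A=KP/(1+P)$, define

$$\Phi(P,q)=(P',P'/q),\qquad P'=A(1+q^2)-1.\tag{23}$$

**Lemma 6.** *Let $k+1$ dominate $(P,q)$, where $q\le2.2$ and $P'>0$. Suppose that $A\le1$ or $q\ge0.6$. Then $k$ dominates $\Phi(P,q)$.*

*Proof:* We distinguish two cases.

- Case 1: $m_k<q$. Since $(2-K)q\le2.2\,(2-1/0.646)<1$, we have $1+Kq\ge2q\ge q+m_k$. The bracket in (22) is therefore at most $(1+m_k^2)/(1+q^2)$. By (15), $P_k\ge P'\ge(P'/q)m_k$.

- Case 2: $m_k\ge q$. By (15) and $t_k\ge A$, we have $P_k\ge P'$ and $P_k/m_k\ge Am_k+(A-1)/m_k$. The function $m\mapsto Am+(A-1)/m$ is nondecreasing on $[q,\infty)$. This is clear if $A\le1$, and otherwise it follows from $1-1/A<1-\sigma<0.36\le q^2$. Its value at $q$ is $P'/q$, so $P_k\ge(P'/q)m_k$. ■

Call a pair *excluded* if no index of any $\sigma$-admissible sequence dominates it. A pair larger than an excluded pair is excluded. By Lemma 6, a pair with $0.6\le q\le2.2$ is excluded whenever its image under $\Phi$ is excluded. Put

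$$P_*=\frac{\sigma}{1-\sigma}\in(1.81,1.825),\qquad q_*=\sqrt{P_*}\in(1.34,1.351).$$

**Lemma 7.** *The pair $(P_*,q_*)$ is excluded. In addition, $(2.39,1.23)$ is excluded for $\sigma=0.646$, and $(2.364,1.215)$ is excluded for $\sigma=20/31$.*

*Proof:* The pair $(P_*,q_*)$ is a fixed point of $\Phi$. If some index dominated it, Lemma 6 would show that the index $0$ does too, which is impossible.

For the other two pairs, see Table I. For each $\sigma$, every image exceeds the pair in the next row, and the last image exceeds $(P_*,q_*)$. Reading the rows upward proves the claim. ■

TABLE I: Values of $\Phi$, truncated to four decimals.

| $\sigma$ | $(P,q)$ | $\Phi(P,q)$ |
|---|---|---|
| 0.646 | (2.39, 1.23) | (1.7424, 1.4166) |
| 0.646 | (1.74, 1.41) | (1.9373, 1.3740) |
| 20/31 | (2.364, 1.215) | (1.6972, 1.3968) |
| 20/31 | (1.697, 1.396) | (1.8759, 1.3437) |
| 20/31 | (1.875, 1.343) | (1.8341, 1.3656) |

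By (16), a strong Wolfe step from iteration $N$ can destroy descent only if $t_N\ge K$. The next lemma brings this situation within the range of Lemma 6.

**Lemma 8.** *Suppose that $t_N\ge K$, and put $y=m_N$. Then $y>0$, the number $q=Ky+(K-1)/y$ is at most $2.2$, and $N$ dominates $(qy,q)$.*

*Proof:* By (15), $P_N\ge K(1+y^2)-1>0$. So $N\ge1$, and it suffices to prove $P_N\le2.2y$. For this purpose we may take $\sigma=0.646$, because the hypotheses persist when $\sigma$ increases.

Suppose that $P_N>2.2y$. Put $r=P_N/y$ if $y>0$, and $r=3$ if $y=0$. Then $r>2.2$ and $N$ dominates $(P_N,r)$. Let $a=1-c_N$, so that $a\ge1-\sigma=0.354$.

We first show that $ar\ge0.91$. This is clear if $y=0$. If $y>0$, then $c_N(1+y^2)\le\sigma$ and $c_Ny=a/r$. Therefore

$$\frac1{(ar)^2}\le R(a):=\frac{(1-a)(a-0.354)}{a^4}.$$

If $ar<0.91$, then $a<0.4137$. On $(0.354,0.4137]$ we have

$$\frac{R'(a)}{R(a)}=\frac1{a-0.354}-\frac1{1-a}-\frac4a>16-2-12>0.$$

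So $R(a)\le R(0.4137)<1.2<0.91^{-2}$, a contradiction. Hence $ar\ge0.91$, and $A=Ka$ satisfies $Ar>1.408$.

Write $t=t_{N-1}$ and $m=m_{N-1}$. Lemma 5 gives $t\ge A$. We claim that

$$tm\ge Ar,\qquad tm^2\ge\tfrac89Ar^2.$$

This is immediate if $m\ge r$. Otherwise let $\nu=m/r<1$. Since $r(1+Kr)\ge\frac32(1+r^2)$, (22) gives $A\le t(3\nu-1)/2$. The claim follows from $(3\nu-1)/2\le\min\{\nu,\frac98\nu^2\}$.

Now (15) gives

$$1+P_{N-1}\ge Ar\left(\frac1r+\frac{8r}9\right)>1.408\cdot2.41>3.39$$

and

$$\frac{P_{N-1}}m=tm\left(1+\frac1{m^2}\right)-\frac1m\ge1.408-\frac1{4\cdot1.408}>1.23.$$

Thus $N-1$ dominates $(2.39,1.23)$, contrary to Lemma 7. ■

We can now pass from an admissible sequence in any dimension to a chain.

**Lemma 9.** *If $t_N\ge K$, then there is a chain of cost at most $\sigma$ whose entries are all at most $2.2$.*

*Proof:* Let $y_0=y$ and $y_1=q$ be as in Lemma 8. Then $0<y_0<y_1\le2.2$ and $H(y_1,y_0,\infty)=\sigma$. For $j\ge1$, as long as $y_j>0$, define

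$$A_j=\frac{Ky_{j-1}y_j}{1+y_{j-1}y_j},\qquad y_{j+1}=\frac{A_j(1+y_j^2)-1}{y_j}.$$

When $y_{j+1}>0$, this means that

$$\Phi(y_{j-1}y_j,\,y_j)=(y_jy_{j+1},\,y_{j+1}),\qquad H(y_{j+1},y_j,y_{j-1})=\sigma.$$

We prove the following by induction. If $y_0,\dots,y_j$ are positive, then they are all at most $2.2$, we have $j\le N$, and $N+1-j$ dominates $(y_{j-1}y_j,y_j)$. Lemma 8 gives the case $j=1$. Assume the statement for $j$, and let $y_{j+1}>0$.

If $A_j>1$, then $y_{j-1}y_j>P_*$, so $y_j>P_*/2.2>0.6$. Hence Lemma 6 applies whatever the value of $A_j$, and $N-j$ dominates $(y_jy_{j+1},y_{j+1})$. In particular, $N-j\ge1$.

If $A_j\le1$, then $y_{j+1}\le y_j\le2.2$. If $A_j>1$ and $y_{j+1}>2.2$, then $y_jy_{j+1}>y_jy_{j-1}>P_*$ and $y_{j+1}>q_*$, contrary to Lemma 7. This completes the induction.

Since $j\le N$ throughout, there is a first $J\ge1$ with $y_{J+1}\le0$. This inequality says that $H(0,y_J,y_{J-1})\le\sigma$. Therefore $(y_J,y_{J-1},\dots,y_0)$ is the required chain. ■

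The next theorem locates the threshold. It also permits us to apply Lemmas 5–9 with $\sigma=\sigma^*$.

**Theorem 2.** *The constant (12) satisfies $0.645<20/31\le\sigma^*<0.646$.*

*Proof:* The upper bound is in Lemma 1. Let $\sigma=20/31$, so that $K=1.55$, and suppose that some chain has cost at most $\sigma$. Lemma 2 gives a $\sigma$-admissible sequence with $t_N\ge K$. By Lemma 8, $N$ dominates $(qy,q)$, where $y>0$ and

$$0.6<2\sqrt{K(K-1)}\le q=Ky+(K-1)/y\le2.2.$$

For this pair, $A=qy/(1+y^2)$ and $1+q^2=(1+y^2)\big(K^2+(K-1)^2/y^2\big)$. Hence

$$P'=K^3y^2+\frac{(K-1)^3}{y^2}+K(K-1)(2K-1)-1\ge2(0.8525)^{3/2}+0.79025>2.364.$$

With $w=y-0.4$, we also have

$$\begin{aligned}
y^2(P'-1.215q)&=3.723875y^4-1.88325y^3+0.79025y^2-0.66825y+0.166375\\
&=(3.723875y^2+1.09585y+1.07111)w^2+0.013302w+0.0003182\\
&\ge w^2+0.013302w+0.0003182>0,
\end{aligned}$$

because the last quadratic has negative discriminant. Thus $\Phi(qy,q)\ge(2.364,1.215)$. By Lemmas 6 and 7, the pair $(qy,q)$ is excluded, a contradiction. ■

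We now obtain the descent theorem. It needs neither Assumption 1 nor Assumption 2.

**Theorem 3.** *Let Algorithm 1 use the strong Wolfe line search with $0<\sigma\le\sigma^*$. At every iteration with $\mathbf g_k\ne\mathbf 0$,*

$$\mathbf g_k^T\mathbf d_k<-\left(1-\frac\sigma{\sigma^*}\right)\|\mathbf g_k\|^2\quad\text{and}\quad\|\mathbf g_k\|<3\|\mathbf d_k\|.\tag{24}$$

*In particular, every direction is a descent direction, and (8) holds if $\sigma<\sigma^*$.*

*Proof:* We have $c_0=1$. Suppose that $c_0,\dots,c_k>0$. The run up to index $k$ is then $\sigma^*$-admissible. If $t_k\ge1/\sigma^*$, Lemma 9 would give a chain of cost at most $\sigma^*$, contrary to Lemma 1. So $t_k<1/\sigma^*$, and (6) and (16) give

$$c_{k+1}\ge1-\sigma t_k>1-\sigma/\sigma^*\ge0.\tag{25}$$

This proves the first inequality by induction.

For the second, apply Lemma 7 with parameter $0.646$. If $P_k<P_*$, then $\|\mathbf d_k\|/\|\mathbf g_k\|\ge c_k>0.354$. Otherwise $P_*\le P_k<q_*m_k$, and

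$$\frac{\|\mathbf d_k\|}{\|\mathbf g_k\|}\ge c_km_k>\frac{P_k}{(1+P_k)q_*}\ge\frac{0.646}{1.351}>\frac13.\qquad■$$

Global convergence follows on the whole range, including its end point.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let Algorithm 1 use the strong Wolfe line search with $0<\delta<\sigma\le\sigma^*$. Then the algorithm is well defined, and the conclusions of Lemma 4 hold with $C=\delta(1-\sigma)/(26L)$. In particular, (9) holds and*

$$\min_{0\le k<2N}\|\mathbf g_k\|^2\le\frac{26L\,(f(\mathbf x_0)-f_*)}{\delta(1-\sigma)N}\qquad(N\ge1).$$

*Proof:* If a continuously differentiable function is bounded below, a strong Wolfe step exists along every descent direction [13, Lemma 3.1]. By Theorem 3, the algorithm is therefore well defined. Its iterates lie in $\Omega$ by (5).

From (6) and Assumption 2,

$$(1-\sigma)|\mathbf g_k^T\mathbf d_k|\le(\mathbf g_{k+1}-\mathbf g_k)^T\mathbf d_k\le L\alpha_k\|\mathbf d_k\|^2.$$

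Combining this with (5) gives Zoutendijk's estimate

$$\Delta_k-\Delta_{k+1}\ge\frac{\delta(1-\sigma)}L\,\zeta_k^2.\tag{26}$$

- Case 1: $\cos\theta_k\ge1/5$. Then $\zeta_k^2\ge\|\mathbf g_k\|^2/25$.

- Case 2: $\cos\theta_k<1/5$. By (24), $t_k=\|\mathbf g_k\|\cos\theta_k/\|\mathbf d_k\|<3/5$. By (25), $c_{k+1}>3/5$. So $c_{k+1}\|\mathbf d_k\|>\|\mathbf g_k\|/5$, and (18) gives $\zeta_{k+1}^{-2}\le\|\mathbf g_{k+1}\|^{-2}+25\|\mathbf g_k\|^{-2}$.

In both cases, $\zeta_k^2+\zeta_{k+1}^2\ge\frac1{26}\min\{\|\mathbf g_k\|^2,\|\mathbf g_{k+1}\|^2\}$. Now (26) yields (19). ■

**Remark 1.** Theorem 3 uses only the upper bound (21). Both theorems therefore hold if (6) is replaced by $\sigma_1\mathbf g_k^T\mathbf d_k\le\mathbf g_{k+1}^T\mathbf d_k\le-\sigma\mathbf g_k^T\mathbf d_k$, with $0<\sigma\le\sigma^*$ and any $\sigma_1\in(\delta,1)$. The factor $1-\sigma$ in $C$ then becomes $1-\sigma_1$.

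### C. Sharpness of the Threshold

We first choose convenient chains, and then realize them by strongly convex functions.

**Lemma 10.** *For each $s\in(\sigma^*,0.646]$, there is a chain of cost at most $s$, with all entries at most $2.2$, such that $z_kz_{k+1}\ge3/7$ for $1\le k<N$.*

*Proof:* By (12), Lemma 2, and Lemma 9 with $\sigma=s$, there is a chain of cost at most $s$ with entries at most $2.2$. Let $i$ be the largest index in $\{0,\dots,N-1\}$ with $z_iz_{i+1}<3/7$. Then $i\le N-2$, since otherwise $H_N>0.7$.

- Case 1: $z_{i+1}\ge3/7$. Put $\nu=3/(7z_{i+1})\in(z_i,1]$, and take the chain $(\nu,z_{i+1},\dots,z_N)$. Its first value is $0.3(1+\nu^2)\le0.6$, its second is at most $H_{i+1}$, and the others are unchanged.

- Case 2: $z_{i+1}<3/7$. Take the chain $(z_{i+1},\dots,z_N)$. Since $z_{i+1}z_{i+2}<1$, its first value is below $\frac12(1+\frac9{49})<0.6$. The others are unchanged. ■

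**Lemma 11.** *Let $n\ge2$ and $h,\delta\in(0,1)$. Suppose that a chain satisfies $H_k\le h$ and $z_kz_{k+1}>h^2$ for $1\le k<N$. Then there are a strongly convex $f\in C^\infty(\mathbb R^n)$ with Lipschitz gradient and a run of the MMSIS method on $f$ with the following properties. The steps $\alpha_0,\dots,\alpha_N$ satisfy (5) and (6) for every $\sigma\ge h$, the gradient $\mathbf g_{N+1}$ is nonzero, and (14) holds.*

*Proof:* It suffices to treat $n=2$, since we can add the squares of the remaining variables and start them at zero. Take the vectors of Lemma 2. We have $G_2/G_0=h_1<1$, and $G_{k+2}/G_k=h_kh_{k+1}/(z_kz_{k+1})<1$ for $1\le k<N$.

For $0\le i<j\le N+1$, (13) gives

$$\frac{-\mathbf g_j^T\mathbf d_i}{|\mathbf g_i^T\mathbf d_i|}=\frac{G_j}{G_i}\,\mathbf e_j^T(\mathbf e_i-z_i\mathbf e_{i+1}).$$

If $j-i\equiv1$ or $2\pmod4$, this ratio is nonpositive. If $j-i\equiv3$, it equals $z_iG_j/G_i\le z_iG_{i+1}/G_i=h_i<1$. If $j-i\equiv0$, it equals $G_j/G_i<1$. Choose $\lambda\in(\delta,1)$ larger than all these ratios.

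For small $\eta>0$, put $\alpha_k=\eta^k$, $\mathbf x_0=\mathbf 0$ and $f_0=0$. Define $\mathbf x_{k+1}$ by (2), and let $f_{k+1}=f_k+\lambda\alpha_k\mathbf g_k^T\mathbf d_k$. For $i<j$,

$$f_j-f_i-\mathbf g_i^T(\mathbf x_j-\mathbf x_i)=\eta^i\big[(1-\lambda)|\mathbf g_i^T\mathbf d_i|+O(\eta)\big],$$

$$f_i-f_j-\mathbf g_j^T(\mathbf x_i-\mathbf x_j)=\eta^i\big[\lambda|\mathbf g_i^T\mathbf d_i|+\mathbf g_j^T\mathbf d_i+O(\eta)\big].$$

Fix $\eta$ so small that all these numbers are positive. For small $\mu>0$, the maximum in

$$F(\mathbf x)=\max_{0\le i\le N+1}\big\{f_i+\mathbf g_i^T(\mathbf x-\mathbf x_i)+\mu\|\mathbf x-\mathbf x_i\|^2\big\}$$

is then attained only by $i=j$ in a neighborhood of each $\mathbf x_j$. The function $F-\mu\|\cdot\|^2$ is a maximum of finitely many affine functions, so it is convex and Lipschitz.

Let $f$ be the convolution of $F$ with an even $C^\infty$ probability density of sufficiently small compact support. Then $f$ is smooth and strongly convex, with bounded Hessian. Near each $\mathbf x_j$ it differs from $F$ by a constant that does not depend on $j$. Hence $\nabla f(\mathbf x_j)=\mathbf g_j$ and $f(\mathbf x_{k+1})-f(\mathbf x_k)=\lambda\alpha_k\mathbf g_k^T\mathbf d_k$. This gives (5), and (13) gives (6). ■

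**Theorem 5.** *Let $n\ge2$ and $0<\delta<\sigma<1$. Consider the MMSIS method on strongly convex $C^\infty$ functions on $\mathbb R^n$ with Lipschitz gradient.*

*(a) If $\sigma>\sigma^*$, there are such a function, a starting point and strong Wolfe steps for which $\mathbf g_k^T\mathbf d_k>0$ at some iteration. Condition (6) then has no solution, so the method breaks down at a nonstationary point.*

*(b) If $\sigma=\sigma^*$, then for every $c>0$ there are such a function, a starting point and strong Wolfe steps for which $\mathbf g_k^T\mathbf d_k>-c\|\mathbf g_k\|^2$ at some iteration.*

*Proof:* (a) Choose $\sigma^*<s<h\le\min\{\sigma,0.646\}$, and take the chain of Lemma 10. Since $h^2<3/7$, Lemma 11 applies. By (14), $-c_{N+1}\ge h/s-1>0$.

(b) Take $s>\sigma^*$ close to $\sigma^*$, and take the chain $z$ of Lemma 10. For $0<\tau\le1$, let $H_k(\tau)$ be the values of the chain $\sqrt\tau\,z$. Fix $k<N$. Write $(u,v,w)=\sqrt\tau\,(z_{k-1},z_k,z_{k+1})$ and $a=vw/(1+vw)<0.83$. Differentiating (11) gives

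$$D:=\frac{d\log H_k(\tau)}{d\log\tau}=1-a+\frac1{1+uv}-\frac1{1+v^2}=1-a-\frac{1-H_k(\tau)/a}{1+v^2}.$$

Suppose that $H_k(\tau)\ge0.645$. If $a\le H_k(\tau)$, then $D>0.17$. Otherwise $vw>1.8$, so $v>0.8$ and $D>0.17-0.23/1.64>1/50$.

Put $\tau_0=(\sigma^*/s)^{50}$. If $H_k(\tau_0)>\sigma^*$, these bounds show that $H_k$ increases on $[\tau_0,1]$ and that $H_k(1)>\sigma^*\tau_0^{-1/50}=s$, which is false. Hence $H_k(\tau_0)\le\sigma^*$ for all $k<N$. Also, $H_N(\tau_0)\le s/\tau_0$ by (11).

For $s$ close to $\sigma^*$ we have $3\tau_0/7>(\sigma^*)^2$. Lemma 11 then applies to $\sqrt{\tau_0}\,z$ with $h=\sigma^*$, and it gives $c_{N+1}\le1-\sigma^*\tau_0/s$. This bound tends to $0$ as $s\downarrow\sigma^*$. ■

**Remark 2.** These examples use only the fact that $\beta_k=\|\mathbf g_k\|^2/\|\mathbf d_{k-1}\|^2$ when $\mathbf g_k\perp\mathbf g_{k-1}$. Theorem 5 therefore holds for every coefficient with this property, including RMIL. For $n\ge2$, no such coefficient has a wider range of guaranteed descent than MMSIS.

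## IV. Numerical Example

The method itself is unchanged, so we refer to [4] for benchmark comparisons. Table II lists the chain used in Lemma 1. Each $H_k$ is a rational number obtained from (11). The largest is

$$H_{11}=\frac{5.84385956}{9.046373676}<0.646.$$

TABLE II: A chain of cost below $0.646$, with values rounded to five decimals.

| $k$ | $z_k$ | $H_k$ | $k$ | $z_k$ | $H_k$ |
|---|---|---|---|---|---|
| 1 | 0.5 | 0.38793 | 8 | 1.341 | 0.64569 |
| 2 | 0.9 | 0.62383 | 9 | 1.33 | 0.64571 |
| 3 | 1.11 | 0.64230 | 10 | 1.391 | 0.64597 |
| 4 | 1.22 | 0.64437 | 11 | 1.21 | 0.64599 |
| 5 | 1.28 | 0.64520 | 12 | 1.96 | 0.64582 |
| 6 | 1.31 | 0.64378 | 13 | 0.417 | 0.64595 |
| 7 | 1.325 | 0.64453 | | | |

Every product of consecutive entries is at least $0.45>0.646^2$, so Lemma 11 applies with $h=0.646$. Thus, for every $\sigma\in[0.646,1)$ and $\delta\in(0,\sigma)$, there is a strong Wolfe run on a strongly convex function of two variables in which $\mathbf d_{14}$ is an ascent direction. This is a worst-case statement about the steps that (5) and (6) allow. A particular line search routine may select other steps.

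## V. Conclusion

In dimension at least two, the MMSIS method generates descent directions for all objectives and all strong Wolfe steps exactly when $\sigma\le\sigma^*$. The constant $\sigma^*$ is given by (12) and lies between $0.645$ and $0.646$. Sufficient descent with a constant independent of the objective and the steps holds exactly when $\sigma<\sigma^*$.

For $\sigma\le\sigma^*$, the method converges globally on functions that are bounded below and have a Lipschitz gradient on the level set, and it reaches $\|\mathbf g_k\|\le\epsilon$ within $O(\epsilon^{-2})$ iterations. This extends the ranges $\sigma<1/8$ of [4] and $\sigma<1/4$ of [8]. No further extension is possible, even for smooth strongly convex functions.
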